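# LOWER BOUNDS ON MATRIX OPERATIONS FOR THE SEMI-DEFINITE PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

One singular value decomposition suffices to minimise $\|AX-B\|$ over symmetric $X$. We ask how much more is needed when $X$ must be positive semi-definite. We count matrix sums, products, inverses, semi-definite projections and analytic operations in eigenvector bases, in the worst case over all dimensions, for large $\kappa=\kappa_2(A)$. Up to logarithmic factors, $\kappa^{1/2}$ operations are necessary and sufficient to reduce the error of an arbitrary starting matrix by a suitable fixed power of $\kappa$. From the zero matrix, a sufficiently small relative error $\varepsilon$ requires $\kappa^{1/3}\log(1/\varepsilon)$ operations, again up to logarithmic factors. These factors include the iterated logarithm of a bound on the intermediate quantities. In the same model we determine which block sparsity patterns admit a direct method, and we exhibit patterns for which Chebyshev iteration is essentially optimal.

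*Mathematics Subject Classification:* Primary 65F20, 65Y20.

*Keywords:* Procrustes problem, positive semi-definite matrix, lower bounds, condition number, free probability.

## 1. Introduction.

Let $A$ have full column rank and condition number $\kappa$. We study the problem

$$\min_{X\in\mathcal P}\|AX-B\|,\tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm and $\mathcal P$ is a closed convex cone of symmetric matrices.

When $\mathcal P$ contains all symmetric matrices, Higham [9] solves (1.1) by a singular value decomposition of $A$ followed by an entrywise formula. The flexibility matrix of an elastic structure, which motivated his work, should also be positive semi-definite, and he left this "PSD problem" open. It has since been studied by Allwright [1], Andersson and Elfving [2] and many others. Gillis and Sharma [8] report that no general exact procedure is known, and they give a fast gradient method with convergence factor $1-1/\kappa$. Direct solutions for several other constraints are given in [10].

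The question is whether some arrangement of matrix decompositions, inversions and Lyapunov equations could do much better than such iterations. The familiar lower bounds [6, 14] count gradient evaluations or matrix-vector products, so they do not apply to methods that decompose the data.

In section 2 we define a model of computation that includes Higham's algorithm and the fast gradient method. For large $\kappa$ and $\varepsilon\le\kappa^{-c_1}$, where $c_1$ is an absolute constant, we obtain the following orders for the number of operations needed to reduce the error by a factor $\varepsilon$.

| Constraint and starting matrix | Lower bound | Upper bound |
|---|---|---|
| PSD, arbitrary start, $\varepsilon=\kappa^{-c_1}$ | $\kappa^{1/2}\log\kappa$ | $\kappa^{1/2}\log\kappa$ |
| PSD, zero start | $\kappa^{1/3}\log(1/\varepsilon)$ | $\kappa^{1/2}\log(1/\varepsilon)$ |
| Ten zero diagonal blocks, zero start | $\kappa\log(1/\varepsilon)$ | $\kappa\log(1/\varepsilon)$ |

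In the lower bounds, operations that use eigenvectors carry a logarithmic weight, specified in (2.2). The bounds are worst cases over all dimensions.

Section 3 treats a model equation by following the rank of a commutator through a computation. That rational operations preserve finite rank of this commutator is an observation of Connes [5], developed in [7, 12]. Rank arguments for non-commutative computation go back to Nisan [15], and low-rank approximation of changes in matrix functions is studied in [3].

Section 4 embeds the model equation in the PSD problem. The sharp exponent comes from gluing three discs along their boundaries, a construction familiar from the theory of quadratic differentials [16]. Section 5 treats block sparsity, and section 6 discusses the scope of the results.

## 2. Computation.

An *instance* consists of real $n\times n$ matrices $A$, $B$ and $X^{(0)}\in\mathcal P$. The singular values of $A$ lie in $[1/\kappa,1]$, and $\|B\|_2,\|X^{(0)}\|_2\le1$. If $X_*$ solves (1.1), we say that $\hat X$ has *accuracy* $\varepsilon$ when

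$$\|\hat X-X_*\|\le\varepsilon\|X^{(0)}-X_*\|.\tag{2.1}$$

Constants implied by $O(\cdot)$ and $\asymp$ are absolute.

Fix $\Lambda\ge3$. A *computation with bound* $\Lambda$ is a finite sequence of real matrices, each formed from the inputs and earlier members by one of the following operations. All matrices must have 2-norm at most $\Lambda$.

**(A)** Form $\alpha Y+\beta Z$ with $|\alpha|,|\beta|\le\Lambda$, or $Y^T$, $[\,Y\ Z\,]$, $YZ$ or $Y^{-1}$.

**(S1)** For symmetric $H$, form $H_+$ by replacing the negative eigenvalues with zero.

**(S2)** For symmetric $H_1=Q_1\operatorname{diag}(x_i)Q_1^T$ and $H_2=Q_2\operatorname{diag}(y_j)Q_2^T$ with eigenvalues in $[1/\Lambda,\Lambda]$, form

$$Q_1\big((\varphi(x_i,y_j))\circ(Q_1^TYQ_2)\big)Q_2^T.$$

Here $\circ$ is the entrywise product. The function $\varphi$ must be analytic, and bounded by $\Lambda^2$, when both arguments lie in $\{z:1/(2\Lambda)\le|z|\le2\Lambda,\ |\arg z|\le\pi/4\}$.

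We call (A) *arithmetic* and (S1), (S2) *spectral*. Operation (S2) gives powers and logarithms of positive definite matrices and solves Sylvester equations with positive definite coefficients. Higham's solution is the case $H_1=H_2=A^TA$, $Y=A^TB+B^TA$, $\varphi=1/(x+y)$.

The operations, scalars and functions may depend on the instance in any way, so line searches, inner products and branching are free. The inputs are $A$, $B$, $X^{(0)}$, $I$, and up to $\Lambda$ further $n\times n$ matrices supplied by a *preprocessing rule*. This is an arbitrary function of $A$ and $\mathcal P$, so factorisations of $A$ are free as well.

Suppose that a computation has $s$ operations, of which $s'$ are spectral. We say that it *costs at least order* $t$ if

$$s+s'\log(t\log\Lambda)\ge c_0t,\tag{2.2}$$

where $c_0>0$ is an absolute constant, possibly different in different statements. For an arithmetic computation this reads $s\ge c_0t$, whatever the value of $\Lambda$.

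The upper bound for the PSD problem follows from the standard Peaceman–Rachford splitting [11] after a change of variables. Put $\Sigma=(A^TA)^{1/2}$ and

$$Y=\Sigma^{1/2}X\Sigma^{1/2},\qquad \mathcal TY=\Sigma Y\Sigma^{-1}+\Sigma^{-1}Y\Sigma,\qquad M=\Sigma^{-1/2}(A^TB+B^TA)\Sigma^{-1/2}.$$

**Algorithm PSD.**

1. Set $\rho=2\sqrt\kappa$ and $H=Y-(\mathcal TY-M)/\rho$, where $Y$ corresponds to $X^{(0)}$.
2. Repeat $k$ times: $H\leftarrow(\rho+\mathcal T)^{-1}\big((\rho-\mathcal T)(2H_+-H)+2M\big)$.
3. Return $\hat X=\Sigma^{-1/2}H_+\Sigma^{-1/2}$.

At the solution, $Y$ and $\mathcal TY-M$ are semi-definite with zero product. The corresponding $H$ therefore satisfies $H_+=Y$ and is a fixed point of step 2. The map $H\mapsto2H_+-H$ is non-expansive, and the eigenvalues of $\mathcal T$ lie in $[2,2\kappa]$. Hence $\hat X$ has accuracy

$$\kappa^{3/2}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k.\tag{2.3}$$

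The algorithm uses $O(k)$ operations. Each enlarges 2-norms by at most a factor $\kappa^{O(1)}$ (for (S2), use Cauchy's formula as in (3.3) below), so one may take $\Lambda=\kappa^{O(k)}$.

## 3. Analysis.

Let $\Gamma$ be the free product of three groups of order two. Since $\Gamma$ is residually finite, it has a decreasing sequence of normal subgroups of finite index $N\to\infty$ with trivial intersection. The regular representations of the quotients give symmetric $N\times N$ permutation matrices $U_1,U_2,U_3$. Every non-trivial reduced word in these has trace zero for large $N$. Define

$$\mathcal SZ=U_1ZU_1+U_2ZU_2+U_3ZU_3.$$

Throughout, $C$ is a Haar distributed orthogonal matrix of order $N$. A matrix is *fixed* if it may depend on $N$ but not on $C$, and its dimensions are constant multiples of $N$. Computations "from $C$" may use a list of fixed matrices whose length does not depend on $N$.

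We use two facts about $C$.

**(F1)** [4] Suppose that finitely many deterministic $N\times N$ matrices and their transposes have bounded 2-norms and convergent normalised mixed traces. Then their normalised mixed traces with $C$ and $C^T$ converge in probability. In the limit $C$ is a unitary element, free from the others, whose non-zero powers have trace zero.

**(F2)** [13, Ch. 5] For deterministic $F$, the probability that $|\langle C,F\rangle|>y\|F\|$ is at most $2\exp(-Ny^2/O(1))$.

LEMMA 1. *Let $0<\eta\le1$ and $0<\delta\le10^{-3}$. Suppose that for all large $N$, and all $C$ in a set of probability at least $1/2$, we are given a computation from $C$ with bound $\Lambda$ whose output satisfies*

$$\|\hat Z-(\mathcal S^2+\eta^2)^{-1}C\|\le\delta\sqrt N.$$

*Then one of these computations costs at least order $t=\eta^{-1}\log(1/\delta)$.*

PROOF. Let $k$ be the largest even integer with $e^{-\eta k/2}\ge8\delta$. Then $t\le k\le2t$. We may assume that all the computations have $s\le k$.

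*Passage to the limit.* Include the $U_i$ among the fixed matrices. Pass to a subsequence on which the normalised mixed traces of all $N\times N$ blocks of fixed matrices and their transposes converge. Choose one admissible $C$ for each $N$ so that the convergence in (F1) holds. On a further subsequence the computations use the same operations on the same operands, their scalars converge, and, by Montel's theorem, their functions $\varphi$ converge locally uniformly in the interior of the domain.

Take limits along a free ultrafilter. The sequences of complex $N\times N$ matrices with bounded 2-norm, modulo those with $\|Y\|^2/N\to0$, form a $C^*$-algebra with faithful trace $\tau=\lim N^{-1}\operatorname{trace}$. Let $\mathfrak B$ be the unital $C^*$-subalgebra generated by the blocks of the fixed matrices. It contains a copy of $\Gamma$. Let $c$ be the class of $C$, and let $\mathfrak A$ be generated by $\mathfrak B$ and $c$.

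The quotient map respects inverses, continuous functional calculus and Cauchy integrals. We thus obtain a computation with matrices over $\mathfrak A$. Call its output $x$.

Let $\mathfrak A$ act by left multiplication on $L^2(\mathfrak A,\tau)$. This space is spanned by $1$ and the alternating products of trace-zero elements of $\mathfrak B$ and non-zero powers of $c$. Let $\Pi$ project onto the closed span of the products whose last factor is a positive power of $c$. By freeness, $\Pi$ annihilates $1$ and the other products.

The range of $\Pi$ is invariant under $\mathfrak B$. Multiplication by $c$ preserves both classes of products, except that it sends $1$ to $c$. Writing $\partial y=\Pi y-y\Pi$, blockwise for matrices, we therefore have

$$\partial y=0\quad(y\in\mathfrak B),\qquad\operatorname{rank}\partial c=1.\tag{3.1}$$

*Growth of the rank.* Say that $y$ has *type* $(r,\xi)$ if $\partial y$ is the sum of an operator of rank at most $r$ and one of norm at most $\xi$. We have

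$$\partial(yz)=(\partial y)z+y\,\partial z,\qquad\partial(y^{-1})=-y^{-1}(\partial y)y^{-1},\qquad\partial(y^*)=-(\partial y)^*.$$

So an arithmetic operation on operands of type $(r,\xi)$ gives type $(2r,\Lambda^2\xi)$. We claim that for $0<\vartheta<1$ and $\ell=\log(\Lambda/\vartheta)$, a spectral operation gives type

$$\big(O(\ell^2)\,r,\ \ \ell\Lambda^{O(1)}\xi+\vartheta\big).\tag{3.2}$$

Let $R_z$ and $R'_w$ denote the resolvents of the self-adjoint operands. The results of (S1) and (S2) are

$$\frac1{2\pi i}\oint zR_z\,dz,\qquad\frac1{(2\pi i)^2}\oint\!\!\oint\varphi(z,w)R_z\,y\,R'_w\,dz\,dw.\tag{3.3}$$

The first contour is the triangle with vertices $0$ and $2\Lambda(1\pm i)$. The others bound $\{2/(3\Lambda)\le|z|\le3\Lambda/2,\ |\arg z|\le\pi/6\}$. On all of them $\|R_z\|_2\le3/|z|$. Delete the part $|z|<\vartheta/4$ of the first contour. This changes the commutator of the integral by at most $\vartheta/2$.

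Now apply $\partial$ under the integral signs, using $\partial R_z=R_z(\partial h)R_z$ for the operand $h$. The parts of norm at most $\xi$ contribute at most $\ell\Lambda^{O(1)}\xi$. Each remaining integrand has an operator of rank at most $r$ next to its leftmost or rightmost resolvent.

Divide the contour of that resolvent into $O(\ell)$ arcs, each containing a point $z_0$ with $|z-z_0|\le|z_0|/6$ on the arc. There the series

$$R_z=\sum_{j\ge0}(z_0-z)^jR_{z_0}^{j+1}$$

converges with ratio at most $1/2$. Truncation after $O(\ell)$ terms causes a total error of at most $\xi+\vartheta/2$. Each retained term integrates over its arc to an operator of rank at most $r$. This proves (3.2).

Since $s\le k$, we may take $\ell$ to be a sufficiently large constant times $(k\log\Lambda)^2$ and conclude that $x$ has type $(r,e^{-k}/8)$, with

$$r\le2^s(k\log\Lambda)^{O(s')}.\tag{3.4}$$

*The rank that is required.* By freeness the elements $ucv^{-1}$, for $u,v\in\Gamma$, are orthonormal. On the span of the $ucu^{-1}$, the map $\mathcal S$ acts as the adjacency operator of the 3-regular tree.

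Let $\rho>0$ satisfy $2\rho^2+\eta\rho=1$, so that $e^{-\eta}\le2\rho^2<1$. Substitution shows that $(\mathcal S-i\eta)^{-1}c$ has coefficient $i(-i\rho)^j/(3\rho+\eta)$ at words of length $j$. Taking imaginary parts and dividing by $\eta$ gives

$$x_0:=(\mathcal S^2+\eta^2)^{-1}c=\sum_ug_{|u|}\,ucu^{-1},\qquad|g_k|=\frac{\rho^k}{\eta(3\rho+\eta)}.$$

There are $n_k=3\cdot2^{k-1}$ words of length $k$, and it follows that

$$n_kg_k^2>e^{-\eta k}/8\ge8\delta^2,\qquad|g_k|\ge e^{-k}/4.\tag{3.5}$$

Uniform polynomial approximation of $(y^2+\eta^2)^{-1}$ on $[-3,3]$ shows that $x$ is within $\delta$ of $x_0$ in $L^2$. Consider the $n_k\times n_k$ matrix

$$H_{uv}=\langle x,ucv^{-1}\rangle=\langle(\partial x)v,uc\rangle,\qquad|u|=|v|=k.$$

The first expression gives $\|H-g_kI\|\le\delta$. The second shows that $H$ is a matrix of rank at most $r$ plus one of 2-norm at most $|g_k|/2$.

If $r\le n_k/2$, restriction to the null space of the low-rank part gives $\delta^2\ge n_kg_k^2/8$, contrary to (3.5). Hence $r>2^{k-1}$, and (3.4) yields (2.2). ■

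We next recast the equation in a form suited to least squares problems. Let $E_0,\dots,E_3$ be the $N\times4N$ block rows of the identity. Define eight pairs $(3a_k,3b_k)$ as follows:

- $E_i$ and the matrix with block rows $E_j$, $j\ne i$, for $0\le i\le3$;
- $(E_0+E_i)/\sqrt2$ and $(E_0-E_i)/\sqrt2$, for $1\le i\le3$;
- two copies of $(U_1E_1+U_2E_2+U_3E_3)/\sqrt3$.

Then $a_ka_k^T=I/9$ and $b_kb_k^T=I/9$ for $k\le8$. Put

$$a_9=\Big(I-\sum_{k\le8}a_k^Ta_k\Big)^{1/2},\qquad b_{10}=\Big(I-\sum_{k\le8}b_k^Tb_k\Big)^{1/2},$$

and let $a_{10}$ and $b_9$ have no rows. The matrices $a$ and $b$ with these ten block rows have orthonormal columns.

Let $\mathcal RW$ be the block diagonal part of the $10\times10$ block matrix $aWb^T$. Our *model equation* is

$$\mathcal M_\mu W:=\mu W+\mathcal R^*\mathcal RW=\hat C,\qquad\hat C=E_0^TCE_0.\tag{3.6}$$

LEMMA 2. *Let $\mu,\delta>0$ be smaller than a suitable absolute constant. Lemma 1 remains true, with $t=\mu^{-1/2}\log(1/\delta)$, for computations that solve (3.6) to within $\delta\sqrt N$.*

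PROOF. With $\nu=81\mu$, the form $81\langle W,\mathcal M_\mu W\rangle$ equals

$$\nu\|W\|^2+\sum_{i\ne j}\|W_{ij}\|^2+\frac14\sum_{i=1}^3\|W_{00}-W_{ii}+W_{i0}-W_{0i}\|^2+\frac19\Big\|\sum_{i,j=1}^3U_iW_{ij}U_j\Big\|^2.$$

Fix $Z=W_{00}$. Each off-diagonal block occurs in just one of the last four squares. Minimising over these blocks leaves

$$\nu\|Z\|^2+\sum_{i=1}^3\big(\nu\|W_{ii}\|^2+\alpha\|Z-W_{ii}\|^2\big)+\beta\Big\|\sum_{i=1}^3U_iW_{ii}U_i\Big\|^2,$$

where $1/\alpha=4+2/(1+\nu)$ and $1/\beta=9+6/(1+\nu)$.

With $\theta=\alpha/(\alpha+\nu)$, the $i$th term of the first sum is $(\alpha+\nu)\|W_{ii}-\theta Z\|^2+\nu\theta\|Z\|^2$. Minimising over the $W_{ii}$ therefore leaves

$$\gamma\|\mathcal SZ\|^2+\nu(1+3\theta)\|Z\|^2,\qquad\gamma=\frac{\theta^2}{1/\beta+3/(\alpha+\nu)}\asymp1.$$

So the solution of (3.6) has $W_{00}=81\gamma^{-1}(\mathcal S^2+\eta^2)^{-1}C$, where $\eta^2=\nu(1+3\theta)/\gamma\asymp\mu$. Apply Lemma 1. ■

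## 4. The semi-definite constraint.

Decompose the codomain and the domain of a matrix $Z$ into orthogonal subspaces, each numbered $1,\dots,h$, some of which may be trivial. The matrices whose $(i,j)$ blocks vanish for $i>j$ form a *triangular space with $h$ levels*. Equivalently, they map one chain of subspaces into another. Multiplication on either side by a non-singular matrix therefore takes triangular spaces to triangular spaces.

Let $D$ and $D'$ be fixed symmetric matrices with eigenvalues in $[\kappa^{-2},1]$. For a subspace $V$, let $Z_V$ solve

$$\min_{Z\in V}\ \langle Z,\mathcal LZ\rangle-2\langle Z,G\rangle,\qquad\mathcal LZ=DZ+ZD'.\tag{4.1}$$

Near a suitable boundary point, the semi-definite cone imitates any triangular space.

LEMMA 3. *Let $D$ and $D'$ have orders at most $\lambda N$, where $\lambda\ge\kappa\ge2$, and let $V$ be a triangular space with $h$ levels that does not depend on $C$. Let $G$ be the image of $C$ under a linear map of norm at most $\lambda$ in both the Frobenius norm and the 2-norm, and let $0<\delta\le1/\lambda$.*

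*There are $\sigma\in(0,1)$, with $1/\sigma\le\delta^{-O(h)}$, and a PSD instance such that, for large $N$ and with probability at least $1/2$,*

$$\left\|X_*-X^{(0)}-\sigma\begin{bmatrix}0&Z_V\\Z_V^T&0\end{bmatrix}\right\|\le\sigma\delta\sqrt N.\tag{4.2}$$

*Here $A=\operatorname{diag}(D,D')^{1/2}$, the matrix $X^{(0)}$ is fixed, and $B$ is obtained from $G$ by $O(1)$ arithmetic operations.*

PROOF. Let $\omega$ be a sufficiently high constant power of $\delta$. In the decompositions defining $V$, put $X_0=\operatorname{diag}(\omega^{2i}I)$ and $Y_0=\operatorname{diag}(\omega^{2j+1}I)$. The positive operator $\mathcal WZ=X_0^{-1}ZY_0$ preserves $V$ and $V^\perp$. It is at most $\omega$ on $V$ and at least $1/\omega$ on $V^\perp$.

Let $(\mathcal L+\mathcal W)Z=G$, so that $\|Z\|\le\kappa^2\|G\|$. Projecting this equation onto $V^\perp$ bounds the $V^\perp$ component of $Z$ by $O(\omega\kappa^2)\|G\|$. Projecting it onto $V$ then gives

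$$\|Z-Z_V\|=O(\omega\kappa^4)\|G\|\le\tfrac14\delta\sqrt N.\tag{4.3}$$

For unit vectors $u,v$ we have $u^TZv=\langle C,F\rangle$ with $F$ deterministic and $\|F\|\le\kappa^2\lambda$. Apply (F2) on $1/4$-nets of the two unit spheres, each having at most $9^{\lambda N}$ points. With probability at least $1/2$ this gives $\|Z\|_2\le\lambda^{O(1)}$.

Take $X^{(0)}=\operatorname{diag}(X_0,0)$ and $B=A^{-1}M/2$, where

$$M=\begin{bmatrix}DX_0+X_0D&\sigma G\\\sigma G^T&-Y_0\end{bmatrix}.$$

The solution $X_*$ is characterised by the condition that $X_*$ and $A^2X_*+X_*A^2-M$ are semi-definite with zero product. By strong convexity it is a Lipschitz function of $M$, with constant at most $\kappa^2$.

Put $Q=\sigma X_0^{-1}Z$ and

$$X=\begin{bmatrix}I\\Q^T\end{bmatrix}X_0\begin{bmatrix}I&Q\end{bmatrix},\qquad Y=\begin{bmatrix}-Q\\I\end{bmatrix}Y_0\begin{bmatrix}-Q^T&I\end{bmatrix}.$$

These are semi-definite and $XY=0$. Hence $X$ is the exact solution for $M'=A^2X+XA^2-Y$.

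The off-diagonal blocks of $M'$ and $M$ agree, by the equation for $Z$. Their diagonal blocks differ by $O(\|Q\|_2\|Q\|)$, and the $(2,2)$ block of $X$ obeys the same bound. Moreover

$$\|Q\|_2\|Q\|\le\sigma^2\omega^{-4h}\lambda^{O(1)}\sqrt N.$$

With $\sigma=\omega^{4h+1}$, these estimates and (4.3) give (4.2), and $\|B\|_2\le1$. ■

One triangular space must now be made to act as three strongly coupled ones. Say that a positive definite operator $\mathcal G$ on matrices has *spread* $\kappa$ if a substitution $z=Pz'Q$ turns $\langle z,\mathcal Gz\rangle$ into $\langle z',Dz'+z'D'\rangle$. Here $D$ and $D'$ must have eigenvalues in $[\kappa^{-2},1]$, and $P^{\pm1}$ and $Q^{\pm1}$ must have 2-norms at most $\kappa^{O(1)}$. We write $\operatorname{triu}$ for the upper triangular part, including the diagonal.

LEMMA 4. *Let $\kappa$ be sufficiently large and $0<\delta<1/2$. There are an operator $\mathcal G$ of spread $\kappa$ on matrices of order $3L$, a positive definite $3\times3$ matrix $K$, and a linear map $\Phi$ with the following properties.*

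*For $v\in\mathbb R^3$, the matrix $\Phi(v)$ is upper triangular with diagonal part $\operatorname{diag}(v)\otimes I_L$, and*

$$\|\operatorname{triu}(\mathcal G\Phi(v))-\operatorname{diag}(Kv)\otimes I_L\|\le\delta\sqrt L\,\|v\|.\tag{4.4}$$

*The matrix $K$ is unchanged by interchanging the indices 1 and 3, and $\|K^{\pm1}\|_2\le\kappa^{O(1)}$. With $\mu=k_{11}k_{22}/k_{12}^2-1$, either of the following can be arranged.*

(a) *$\mu\asymp\kappa^{-1}$ and $L\le\delta^{-O(1)}$, and $D,D'$ have only the eigenvalues $\kappa^{-2}$ and $1$.*

(b) *$\mu\asymp\kappa^{-2/3}$ and $L=1$.*

PROOF. Write $e=(1,1,1)^T$.

(a): Let $L\equiv2\pmod4$. On vectors indexed modulo $L$ define $(Sx)_j=x_{j+1}$ and $(Fx)_j=(-1)^jx_{-j}$. Then $F$ is symmetric and orthogonal, and $FSF=-S^{-1}$. Let $E$ be the spectral projector of $S$ for $\operatorname{Re}z>0$, which is real. Since $\pm i$ are not eigenvalues of $S$, we have $FEF=I-E$ and $EFE=0$.

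Let $\zeta=e^{2\pi i/3}$, $v_0=(1,\zeta,\zeta^2)^T$ and $\Omega=\operatorname{diag}(v_0)$. Let $P$ be the cyclic permutation matrix with $P^T\Omega P=\zeta\Omega$. Then

$$J=P\otimes FE+P^T\otimes EF$$

is symmetric, $J^2=I$, and for every polynomial $p$,

$$J(\Omega\otimes p(S))J=\Omega\otimes\big(\zeta E+\bar\zeta(I-E)\big)\,p(-S^{-1}).\tag{4.5}$$

In Fourier variables, $J$ joins the right half of each of three circles to the left half of another.

Set

$$\mathcal Gz=z+\theta JzJ,\qquad\theta=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$

With $\Sigma=\kappa^{J/2}$ we have $\mathcal Gz=\tfrac12(1-\theta)(\Sigma z\Sigma+\Sigma^{-1}z\Sigma^{-1})$. A scalar multiple of the substitution $z=\Sigma^{1/2}z'\Sigma^{-1/2}$ gives $D=\Sigma^2/\kappa$ and $D'=\Sigma^{-2}/\kappa$, as required.

Choose $0<\gamma<1/3$ with $\sin\pi\gamma=\theta\sqrt3/2$, and define on the unit disc

$$g(z)=u(z)^{-\gamma},\qquad u(z)=\frac{1+iz}{1-iz},\qquad g(0)=1.$$

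On the unit circle put $\chi(z)=\operatorname{sign}\operatorname{Re}z$. There $\arg u=\pi\chi/2$ and $u(-1/z)=-u(z)$. Hence $g(-1/z)=\overline{g(z)}$ and $g=e^{-i\pi\gamma\chi}\bar g$. The choice of $\gamma$ gives the identity

$$g(z)+\theta\zeta^{\chi(z)}g(-1/z)=\alpha\,\overline{g(z)},\tag{4.6}$$

where

$$\alpha=\cos\pi\gamma-\frac\theta2=\frac{1-\theta^2}{\cos\pi\gamma+\theta/2}\asymp\frac1\kappa.$$

We now discretise (4.6). Since $|g'(z)|=O(|1+z^2|^{-4/3})$, Cauchy's formula on the circle $|z|=1-1/(j+1)$ shows that the $j$th Taylor coefficient of $g$ is $O(j^{-2/3})$. Let $p$ be the Taylor polynomial of degree $m$, and let $r$ be the residual of (4.6) when $p$ replaces $g$.

The mean of $|r|^2$ on the circle is $O(m^{-1/3})$, and the total variation of $|r|^2$ is $O(m^3)$. Choose $m^4\le L<m^4+4$. The mean of $|r|^2$ over the $L$th roots of unity is then also $O(m^{-1/3})$. By (4.5),

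$$\|\mathcal G(\Omega\otimes p(S))-\alpha\,\Omega\otimes p(S)^*\|=O(m^{-1/6}\sqrt L).$$

The matrix $p(S)$ has unit diagonal, and its strictly lower triangular part has norm $O(\sqrt m)$. Define

$$\Phi(v_0)=\operatorname{triu}(\Omega\otimes p(S)),\qquad\Phi(\bar v_0)=\overline{\Phi(v_0)},\qquad\Phi(e)=I.$$

This map is real on $\mathbb R^3$. Since $\mathcal GI=(1+\theta)I$, a suitable $m=O(\delta^{-6})$ gives (4.4) with

$$K=\alpha I+\beta ee^T,\qquad\beta=(1+\theta-\alpha)/3\asymp1.$$

Finally, $\mu=\alpha(\alpha+2\beta)/\beta^2\asymp1/\kappa$.

(b): Let $16R^3=\kappa^2$, $\Delta=\operatorname{diag}(1,R,R^2)$ and $H=I+Ree^T$. Put $\mathcal Gz=\Delta^{-1}z\Delta+R^{-1}HzH$, so that

$$\langle z,\mathcal Gz\rangle=\sum_{i,j}R^{j-i}z_{ij}^2+R^{-1}\|z\|^2+\|ze\|^2+\|z^Te\|^2+R(e^Tze)^2.$$

The substitution $z=\tfrac12H^{-1/2}z'\Delta^{-1/2}$ gives $4D=H^{-1/2}\Delta^{-1}H^{-1/2}$ and $4D'=R^{-1}\Delta^{-1/2}H\Delta^{-1/2}$. The eigenvalues of both lie in $[R^{-3}/4,4]$, so the spread is $\kappa$.

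Let $\Phi(v)$ minimise the form over upper triangular matrices with diagonal $v$, and let the minimum be $v^TKv$. The left side of (4.4) is then zero. Reflection in the anti-diagonal preserves the form, which gives the symmetry of $K$.

We have $R/4\le k_{22}\le R+4$. The lower bound comes from $R\big(z_{12}^2+z_{13}^2+z_{23}^2+(1+z_{12}+z_{13}+z_{23})^2\big)\ge R/4$. The number $k_{22}-k_{12}^2/k_{11}$ is the minimum of the form subject to $z_{22}=1$ and $z_{33}=0$. It is at least 1, and $z=\operatorname{diag}(-1,1,0)$ shows that it is at most 8. Thus $\mu\asymp1/R$. ■

THEOREM 1. *There are absolute constants $\kappa_0,c_1$ such that the following holds for $\kappa\ge\kappa_0$, $0<\varepsilon\le\kappa^{-c_1}$, every $\Lambda\ge3$ and every preprocessing rule.*

(a) *There is a PSD instance, in which $A$ has two distinct singular values, on which every computation with bound $\Lambda$ and accuracy $\varepsilon$ costs at least order $\kappa^{1/2}\log\kappa$.*

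(b) *There is a PSD instance with $X^{(0)}=0$ on which every such computation costs at least order $\kappa^{1/3}\log(1/\varepsilon)$.*

PROOF. We use the PSD problem to solve (3.6) to within $\delta\sqrt N$, where $\delta\le1/\kappa$. Apply the corresponding case of Lemma 4 with tolerance $\delta_1$, equal to $\delta$ divided by a sufficiently high constant power of $\kappa$.

Among matrices partitioned like $aWb^T$, let $V_1$ consist of the strictly block upper triangular ones and $V_3$ of the strictly block lower triangular ones. Let $V_2$ consist of all the matrices $aWb^T$. The spaces $V_1$ and $V_3$ are triangular with 11 levels. The space $V_2$ is triangular with 3 levels: give the ranges of $a$ and $b$ level 2, and their orthogonal complements levels 3 and 1 respectively.

Let $T=(T_1,T_2,T_3)$ solve

$$\min_{T_i\in V_i}\ \sum_{i,j}k_{ij}\langle T_i,T_j\rangle-2\langle T_2,a\hat Cb^T\rangle.\tag{4.7}$$

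In each off-diagonal block exactly one of $T_1,T_3$ is free, and in each diagonal block both vanish. Eliminating them and writing $T_2=aWb^T$ leaves

$$\frac{k_{12}^2}{k_{11}}\big(\mu\|W\|^2+\|\mathcal RW\|^2\big)-2\langle W,\hat C\rangle.$$

Hence $(k_{12}^2/k_{11})\,a^TT_2b$ solves (3.6).

Now consider $3L\times3L$ arrays whose entries are matrices of the size of $T_2$. Let $V$ consist of the upper triangular arrays whose three successive groups of $L$ diagonal entries lie in $V_1$, $V_2$ and $V_3$. Concatenating the levels shows that $V$ is a triangular space with $25L$ levels. Let $G$ be the diagonal array with $a\hat Cb^T$ throughout the second group and zero elsewhere. It can be formed from $C$ by repeated doubling in $O(\log 2L)$ arithmetic operations.

Let $\mathcal G$ and $\Phi$ act on the array indices, and let $Z_*$ minimise $\langle Z,\mathcal GZ\rangle-2\langle Z,G\rangle$ over $V$. We have $\Phi(T)\in V$. By (4.4) and the normal equations of (4.7), the projection of $\mathcal G\Phi(T)-G$ onto $V$ has norm at most $\delta_1\sqrt L\,\|T\|$. Therefore

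$$\|Z_*-\Phi(T)\|\le\kappa^{O(1)}\delta_1\sqrt{LN}.$$

Given any array within $\delta_1\sqrt N$ of $Z_*$, one of the $L$ diagonal entries in its second group is thus within $\kappa^{O(1)}\delta_1\sqrt N$ of $T_2$. This entry yields the solution of (3.6) to within $\delta\sqrt N$. A computation may select it, because operations may depend on the data.

Since $\mathcal G$ has spread $\kappa$, a substitution turns the problem for $Z_*$ into (4.1), with $\lambda=L\kappa^{O(1)}$ and $h=25L$. Apply Lemma 3 with tolerance $\delta_2$, equal to $\delta$ divided by a sufficiently high constant power of $\lambda$. By (4.2), any $\hat X$ with

$$\|\hat X-X_*\|\le\sigma\delta_2\sqrt N\tag{4.8}$$

gives the required array in $O(1)$ arithmetic operations. The whole reduction adds $O(\log2L)$ arithmetic operations and replaces $\Lambda$ by at most $\Lambda\lambda^{O(1)}/\sigma$. The matrices supplied by preprocessing are fixed, because $A$ is.

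For (a), take $\delta=1/\kappa$. Then $L$, $\lambda$ and $\log(1/\sigma)$ are at most $\kappa^{O(1)}$. By (4.2), $\|X^{(0)}-X_*\|\le\sigma\kappa^{O(1)}\sqrt N$. So accuracy $\kappa^{-c_1}$ implies (4.8) when $c_1$ is large enough.

For (b), replace the starting matrix by zero. Now $L=1$, $1/\sigma\le\delta^{-O(1)}$ and $\|X_*\|\le\kappa^{O(1)}\sqrt N$. So accuracy $\varepsilon$ implies (4.8) when $\delta$ is a sufficiently small constant power of $\varepsilon$, and $\delta\le1/\kappa$ when $c_1$ is large enough.

In both cases $t=\mu^{-1/2}\log(1/\delta)$ has the order stated in the theorem. The change in $\Lambda$ alters $\log(t\log\Lambda)$ by at most a constant factor, and the added operations are negligible beside $t$ for large $\kappa$. If every instance had a computation violating (2.2), with $c_0$ small enough, we would contradict Lemma 2. ■

Take $\varepsilon=\kappa^{-c_1}$ and $\Lambda=\exp(\kappa^{O(1)})$, large enough to admit Algorithm PSD. By part (a) and (2.3), the worst-case number of operations lies between constant multiples of $\kappa^{1/2}$ and $\kappa^{1/2}\log\kappa$. Thus no method in the model improves the exponent in (2.3) for all starting matrices.

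Letting $\varepsilon\to0$ in part (b) shows that, for $\kappa\ge\kappa_0$, there is no exact method in the model whose length and bound depend only on $\kappa$.

## 5. Block constraints.

Let $\Psi$ be a symmetric $p\times p$ matrix of zeros and ones. Let $\mathcal P$ consist of the symmetric block matrices with $X_{ij}=0$ whenever $\psi_{ij}=0$. The block sizes are part of the instance and may be zero, and the coordinate projectors onto the blocks are additional inputs. We take $X^{(0)}=0$.

The normal equations have condition number at most $\kappa^2$. For $\varepsilon\le1/2$, Chebyshev iteration therefore attains accuracy $\varepsilon$ in $O(p^2\kappa\log(1/\varepsilon))$ arithmetic operations.

THEOREM 2. (a) *If no $2\times2$ submatrix of $\Psi$ contains exactly one zero, then one spectral operation and $O(p^2)$ arithmetic operations give $X_*$ exactly, with a bound depending only on $p$ and $\kappa$.*

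*For suitable absolute constants $\kappa_0,c_1$, the following hold under the hypotheses of Theorem 1.*

(b) *For every other $\Psi$ there is an instance on which every computation with bound $\Lambda$ and accuracy $\varepsilon$ costs at least order $\kappa^{1/16}\log(1/\varepsilon)$.*

(c) *If $p\ge10$ and the zeros of $\Psi$ are exactly its diagonal entries, the same is true with $\kappa\log(1/\varepsilon)$.*

PROOF. (a): Two rows of $\Psi$ that share a one are equal. Group the indices into classes of equal rows. The support of each column is then empty or a single class.

Form $\tilde D$ from $A^TA$ by setting the blocks between different classes to zero. Form $\tilde M$ from $A^TB+B^TA$ by setting the forbidden blocks to zero. The normal equations are $\tilde DX+X\tilde D=\tilde M$. The eigenvalues of $\tilde D$ lie in $[\kappa^{-2},1]$, so one operation (S2) solves them.

For (b) and (c), take

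$$A=\operatorname{diag}(D,D')^{1/2},\qquad B=\begin{bmatrix}0&D^{-1/2}G\\0&0\end{bmatrix},$$

with $B$ rescaled if necessary. By assigning the two sets of coordinates to blocks, we can impose any submatrix of $\Psi$ as the pattern of the off-diagonal part $Z$ of $X$. At the solution the two diagonal parts vanish, and $Z$ solves (4.1) for that pattern $V$.

Let $\mathcal K$ be the compression of $\mathcal L^{-1}$ to $V^\perp$. For $H\in V^\perp$ and $G=-\mathcal LH$, the normal equations say that $Y=\mathcal L(Z+H)$ lies in $V^\perp$. It follows that $\mathcal KY=H$. So a Procrustes computation applies $\mathcal K^{-1}$, at the price of $O(1)$ further arithmetic operations.

We now express the solution of (3.6) through $\mathcal K^{-1}$. All multipliers will have norm at most $\kappa^{O(1)}$, so Lemma 2 applies with $\delta=\varepsilon^{1/2}$.

(c): Partition $Z$ like $aWb^T$, so that $V^\perp$ consists of the block diagonal matrices. Let $E=aa^T$, $E'=bb^T$ and

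$$D=I-(1-\kappa^{-2})E,\qquad D'=I-(1-\kappa^{-2})E'.$$

Then

$$\mathcal L^{-1}Y=\tfrac12Y+\alpha(EY+YE')+\beta EYE',$$

where $\alpha=1/(1+\kappa^{-2})-1/2$ and $\beta=(\kappa^2-1)/2-2\alpha$. The first eight diagonal blocks of $E$ and $E'$ equal $I/9$. Hence

$$\mathcal K=\beta(\mathcal R\mathcal R^*+\mu),\qquad\mu=(1/2+2\alpha/9)/\beta\asymp\kappa^{-2}.$$

The solution of (3.6) is $\mu^{-1}(\hat C-\beta\mathcal R^*\mathcal K^{-1}\mathcal R\hat C)$, and (c) follows.

(b): Use a $2\times2$ submatrix with one zero, so that $V^\perp$ is a single rectangular block. Write $\mathcal M_\mu W=\sum_{l=1}^9P_lWQ_l$, where

$$P_l=a_l^Ta_l+\mu I,\quad Q_l=b_l^Tb_l\quad(l\le8),\qquad P_9=\mu I,\quad Q_9=b_{10}^Tb_{10}.$$

Let $\xi=\kappa^{-1/8}$ and $d_k=\xi^{2k-2}$ for $1\le k\le9$. The matrix $\Xi$ with entries $2\sqrt{d_kd_l}/(d_k+d_l)$ is $I+O(\xi)$. If $\mu$ is a sufficiently large constant multiple of $\xi$, the matrices $F_k=\sum_l(\Xi^{-1})_{kl}P_l$ therefore have all their eigenvalues at least $\mu/2$.

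Let $T$ and $T'$ have block rows $(2d_k)^{1/4}F_k^{1/2}$ and $(2d_k)^{1/4}Q_k^{1/2}$ respectively, and let $D=D'=\operatorname{diag}(d_kI)$. Then

$$T^T\mathcal L^{-1}(TWT'^T)\,T'=\sum_{k,l}\Xi_{kl}F_kWQ_l=\mathcal M_\mu W.$$

The bound on the $F_k$ and the identity $\sum Q_l=I$ show that $T$ and $T'$ have full column rank, with singular values between $\kappa^{-O(1)}$ and $O(1)$. Change orthonormal bases so that their ranges give the rows and columns of the forbidden block. Then $\mathcal M_\mu$ differs from $\mathcal K$ only by multiplications with fixed non-singular matrices. Since $\mu^{-1/2}\asymp\kappa^{1/16}$, (b) follows. ■

Part (b) applies already to a single zero principal block and to block tridiagonal matrices with three block rows. In part (c), for fixed $p$, Chebyshev iteration is optimal among arithmetic computations to within a constant factor.

## 6. Discussion.

The symmetric Procrustes problem has a direct solution because one orthogonal change of basis uncouples its normal equations. Theorems 1 and 2 show that semi-definiteness, or one prescribed block, removes this advantage for every method in our model. A positive power of $\kappa$ is then unavoidable, even if $A$ is factorised free of charge.

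The model acts on whole matrices. It does not include general operations on individual entries, or triangular factorisations of matrices that depend on $B$. The results also concern operation counts that are uniform in $n$, and the proof gives no estimate for the order of a difficult instance. Interior point methods that assemble a linear system of order $n^2$ are therefore not excluded.

The instances in Theorem 1(a) are very strongly graded, and their starting matrices are very close to the solution. That part concerns guaranteed rates of error reduction. For a prescribed relative error from the zero matrix, we have shown only that the exponent of $\kappa$ lies between $1/3$ and $1/2$. Its exact value remains open, as do the exact exponents for the patterns in Theorem 2(b) that are not covered by Theorem 2(c).
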